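# The price of discarding time in continuously additive regression

Claude

*Autonomous unpublished manuscript*

## Summary

In the continuously additive model, a scalar response depends on the integral of a surface along the graph of a predictor curve. We determine how well the response can be predicted by time-blind methods, which see the curves only through their inner products. Methods based on unsmoothed principal component scores or on $L^2$ distances are of this kind. We assume Gaussian errors, fully observed curves in a Hölder ball of order $\alpha>0$ and a surface in a Hölder ball of order $s\geqslant1$, and take the worst case over predictor distributions. The time-blind minimax squared prediction error has order $n^{-\rho(\gamma)}$, where
$$\gamma=\min(s,\alpha s,2\alpha),\qquad \rho(\gamma)=\min\left(\frac{2\gamma}{2\gamma+1},\frac{2\gamma+1}{2\gamma+3}\right),$$
apart from a logarithmic gap at $\gamma=1/2$. Unrestricted methods have minimax rate $n^{-\rho(s)}$. The time axis can therefore be discarded without loss in rate if and only if $\alpha\geqslant\max(1,s/2)$. In contrast, the worst-case error of time-blind linear smoothers decreases only logarithmically, for every $\alpha$ and $s$.

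*Some key words:* Functional data analysis; Gram matrix; Metric entropy; Minimax lower bound; Principal component score; Rotation invariance.

## 1. Introduction

Additivity can be imposed on a functional regression in two ways. The functional additive model of Müller & Yao (2008) is additive in the principal component scores of the predictor. The continuously additive model of Müller, Wu & Yao (2013), also proposed by McLean et al. (2014), is additive in time. Müller et al. (2013) emphasized that their approach needs no principal component analysis, and found empirically that it outperformed score-based competitors. For Lipschitz surfaces and continuous trajectories with positive marginal densities, their bound on the in-sample squared error of an unpenalized fit with $p\times p$ bins has order $p^2/n+p^{-2}$, which is $n^{-1/2}$ for the best $p$. They left further results on rates open.

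Their comparison raises a question. Is the time axis needed for fast prediction in this model, or could a sufficiently elaborate regression on the scores do equally well? We answer this in the minimax sense, for Gaussian errors and Hölder balls of curves and surfaces. For Lipschitz curves and surfaces, the rate $n^{-1/2}$ can be improved to the optimal $n^{-3/5}$ by a method that uses only inner products between curves. For Lipschitz surfaces and curves of Hölder order below $1/2$, no such method attains even $n^{-1/2}$. In general, smoothness of the surface beyond twice that of the curves is of no use without the time axis.

Wang & Ruppert (2015) obtained minimax prediction rates for the continuously additive model in terms of an assumed eigenvalue decay for an operator that combines a reproducing kernel with the predictor distribution. Reimherr et al. (2018) treated functional responses. Their estimators use the time axis. For general regression functionals, rates are typically slower than every power of $n$ (Mas, 2012). Jiao & McKeague (2026) obtained polynomial rates for neural networks acting on basis scores, under assumed decay of the interactions between scores. None of these results determines what is lost by discarding time.

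Our lower bounds build on work on rotation-invariant learning (Ng, 2004; Warmuth & Vishwanathan, 2005; Warmuth et al., 2024). Closest is Li et al. (2021), who showed that invariant algorithms need of order $d^2$ observations for a task defined by a difference of two sums of $d$ squared Gaussian coordinates. We borrow that quadratic form, and also the Hadamard designs of this literature. The main new ingredient is a matching upper bound. It rests on an entropy estimate that holds simultaneously for all ways of realizing a given Gram matrix by smooth curves.

## 2. Time-blind methods for continuously additive models

For $a>0$, let $\ell(a)$ be the largest integer strictly below $a$. Let $\|f\|_{(a)}$ be the maximum of the supremum norms of the partial derivatives of $f$ of orders $0,\ldots,\ell(a)$ and of the Hölder constants, with exponent $a-\ell(a)$, of those of order $\ell(a)$. Let $\|f\|_{(0)}$ be the supremum norm. For $\alpha>0$ and $s\geqslant1$, put
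$$\mathcal X_\alpha=\{x:[0,1]\to\mathbb R,\ \|x\|_{(\alpha)}\leqslant1\},\qquad \mathcal G_s=\{g:\mathbb R^2\to\mathbb R,\ \|g\|_{(s)}\leqslant1\}.$$

Write $m=n+1$, and let $X_1,\ldots,X_m$ be independent with common distribution $P$. We observe these curves and
$$Y_i=\theta_g(X_i)+\sigma Z_i\quad(i=1,\ldots,n),\qquad \theta_g(x)=\int_0^1g\{t,x(t)\}\,dt.\tag{1}$$
Here $\sigma>0$, and the $Z_i$ are independent standard normal variables, independent of the curves. The intercept is absorbed into $g$, which need not be identifiable. The risk of a predictor $\hat\theta$ is
$$R(\hat\theta;P,g)=E\{\hat\theta-\theta_g(X_m)\}^2.$$

Let $\Gamma$ be the $m\times m$ Gram matrix with entries $\langle X_i,X_j\rangle=\int X_i(t)X_j(t)\,dt$. We call $\hat\theta$ *time-blind* if it is a measurable function of $(\Gamma,Y_1,\ldots,Y_n)$. By Jensen's inequality, our lower bounds also cover randomized rules.

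*Example* 1. The sample principal component scores of the training curves and the new curve are determined by $\Gamma$, up to the choice of orthonormal eigenbasis. Any regression on these scores is therefore time-blind, provided that this choice is immaterial or is made uniformly at random. This includes score-based linear, quadratic (Yao & Müller, 2010) and additive fits, with any number of components and with crossvalidated tuning.

*Example* 2. Kernel and nearest neighbour methods based on $L^2$ distances (Ferraty & Vieu, 2006) are time-blind. So is kernel ridge regression with a Gaussian or polynomial kernel on $L^2[0,1]$.

The estimator of Müller et al. (2013) is not time-blind, nor in general are methods that smooth or penalize in $t$.

Define
$$R_n^{\rm blind}=\inf_{\hat\theta\ \text{time-blind}}\ \sup_{P(\mathcal X_\alpha)=1}\ \sup_{g\in\mathcal G_s}R(\hat\theta;P,g),$$
and let $R_n$ be the same quantity with the infimum taken over all predictors. Positive constants $c$ and $C$ may change between occurrences. They depend only on $\alpha,s,\sigma$ and on fixed choices made in the constructions.

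## 3. Prediction from the Gram matrix

Equip $\mathbb R^m$ with the norm $|v|_m=(m^{-1}\sum_i v_i^2)^{1/2}$. Let $H(A,\varepsilon)$ be the logarithm of the smallest number of closed $\varepsilon$-balls that cover $A$. The vectors of regression values compatible with $\Gamma$ form the set
$$\mathcal V(\Gamma)=\big\{(\theta_g(x_1),\ldots,\theta_g(x_m)):\ g\in\mathcal G_s,\ x_i\in\mathcal X_\alpha,\ \langle x_i,x_j\rangle=\Gamma_{ij}\big\}.$$
Both the surface and the curves vary in this definition. Nevertheless, the entropy of $\mathcal V(\Gamma)$ has a polynomial bound that does not depend on $m$.

**Proposition 1.** *Let $\gamma=\min(s,\alpha s,2\alpha)$. For all $m$, all Gram matrices $\Gamma$ of $m$ curves in $\mathcal X_\alpha$ and all $0<\varepsilon\leqslant1/2$,*
$$H\{\mathcal V(\Gamma),\varepsilon\}\leqslant H_\gamma(\varepsilon)=
\begin{cases}C\varepsilon^{-4/(2\gamma+1)},&\gamma>1/2,\\ C\varepsilon^{-2}\log^3(1/\varepsilon),&\gamma=1/2,\\ C\varepsilon^{-1/\gamma},&\gamma<1/2.\end{cases}$$

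We turn this bound into a predictor by the progressive mixture method (Yang & Barron, 1999). Using $\Gamma$ alone, select a set $\mathcal N\subset[-1,1]^m$ with $\log|\mathcal N|\leqslant H_\gamma(\varepsilon)$ whose open $2\varepsilon$-balls cover $\mathcal V(\Gamma)$. To treat the curves symmetrically, permute their indices uniformly at random before the selection and undo the permutation afterwards. Put
$$\bar v_{k,j}=\frac{\sum_{v\in\mathcal N}v_j\exp\{-\sum_{i\leqslant k}(Y_i-v_i)^2/(2\sigma^2)\}}{\sum_{v\in\mathcal N}\exp\{-\sum_{i\leqslant k}(Y_i-v_i)^2/(2\sigma^2)\}},\qquad \hat\theta=\frac1m\sum_{k=0}^n\bar v_{k,m},\tag{2}$$
and finally average $\hat\theta$ over the permutation. The result is time-blind. It requires $\alpha$, $s$ and $\sigma$, and is not intended as a practical algorithm.

## 4. Asymptotic properties

**Theorem 1.** *In model (1), let $\alpha>0$, $s\geqslant1$ and $\gamma=\min(s,\alpha s,2\alpha)$. As $n\to\infty$,*
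$$R_n^{\rm blind}\asymp\begin{cases}n^{-(2\gamma+1)/(2\gamma+3)},&\gamma>1/2,\\ n^{-2\gamma/(2\gamma+1)},&\gamma<1/2.\end{cases}$$
*If $\gamma=1/2$, then $cn^{-1/2}\leqslant R_n^{\rm blind}\leqslant Cn^{-1/2}(\log n)^{3/2}$ for large $n$. The upper bounds are attained by (2) with $n\varepsilon^2\asymp H_\gamma(\varepsilon)$.*

A simpler version of the proof gives the benchmark for unrestricted methods. Its exponent reflects the classical gain of half a derivative under the Radon transform (Natterer, 1986).

**Proposition 2.** *In model (1), $R_n\asymp n^{-(2s+1)/(2s+3)}$ for all $\alpha>0$ and $s\geqslant1$.*

Since $\rho$ is strictly increasing, the two results give an exact threshold.

**Corollary 1.** *In model (1) with $\alpha>0$ and $s\geqslant1$, we have $R_n^{\rm blind}\asymp R_n$ if and only if $\alpha\geqslant\max(1,s/2)$. Otherwise $R_n^{\rm blind}/R_n$ grows at least as fast as a positive power of $n$.*

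Table 1 illustrates the rates. For the Lipschitz and twice differentiable surfaces considered by Müller et al. (2013), the threshold is exactly Lipschitz continuity of the curves.

Table 1. *Minimax exponents of $1/n$. An asterisk marks a logarithmic gap between the bounds*

| | Blind, $\alpha=1/8$ | Blind, $\alpha=1/4$ | Blind, $\alpha=1/2$ | Blind, $\alpha=1$ | Blind, $\alpha=2$ | Unrestricted |
|---|---|---|---|---|---|---|
| $s=1$ | 1/5 | 1/3 | 1/2\* | 3/5 | 3/5 | 3/5 |
| $s=2$ | 1/3 | 1/2\* | 3/5 | 5/7 | 5/7 | 5/7 |
| $s=4$ | 1/3 | 1/2\* | 3/5 | 5/7 | 9/11 | 9/11 |

A parameter count explains why the rates have the same form when $\gamma>1/2$. At resolution $1/N$, the surface has about $N^2$ coefficients, with local effects of size $N^{-s}$. The unknown rotation from $N$ scores to $N$ time intervals also has about $N^2$ parameters. It moves oscillations of amplitude $N^{-\alpha}$, whose nonlinear effects have size $N^{-\alpha\min(s,2)}$. The larger effect determines the rate.

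## 5. Examples

### 5·1. *A single Gaussian process*

Some of the least favourable distributions for Theorem 1 are discrete and change with $n$. A polynomial lower bound also holds for one fixed Gaussian model, obtained by adapting the example of Li et al. (2021).

Let $\psi$ be a compactly supported orthonormal wavelet with more than $\alpha$ continuous derivatives (Daubechies, 1988), and put $\psi_{kj}(t)=2^{k/2}\psi(2^kt-j)$. With independent standard normal coefficients, define
$$X(t)=\xi_0+\sum_{k,j}2^{-k(\alpha+1/2)}\xi_{kj}\psi_{kj}(t),\tag{3}$$
where the sum is over the wavelets with $k\geqslant0$ that are supported in $[0,1]$. Level $k$ has $\|\cdot\|_{(a)}$ norm at most $C2^{-k(\alpha-a)}\max_j|\xi_{kj}|$, so the paths are Hölder of every order $a<\alpha$. Each $X(t)$ has a positive density. Fix a smooth compactly supported function $\beta$ that equals $1$ on $[0,1/4]$ and $-1$ on $[3/4,1]$.

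**Theorem 2.** *In model (1), let $P$ be the distribution of (3) and let $g(t,x)=\beta(t)x^2$. For all large $n$, every time-blind predictor satisfies*
$$R(\hat\theta;P,g)\geqslant cn^{-(4\alpha+1)/(4\alpha+3)}.$$

No supremum is taken, so the bound holds even for a time-blind method designed with full knowledge of $P$ and $g$. The exponent equals $\rho(2\alpha)$ when $\alpha\geqslant1/4$. The example exploits the multiple eigenvalues of (3).

### 5·2. *Sinusoids with random phases*

Many standard methods have the form
$$\hat\theta=\sum_{d=1}^Da_d\,h_d(\Gamma),\tag{4}$$
where the $h_d$ are prescribed measurable functions and the $a_d$ are arbitrary measurable functions of the training sample. Time-blind linear smoothers have $D=n$ and $a_d=Y_d$. For fixed tuning parameters, these include least squares and linear smoothing versions of the fits in Example 1, and the methods of Example 2. Selecting among polynomially many such smoothers, for instance by crossvalidation, keeps $D$ polynomial in $n$.

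The simulations of Müller et al. (2013) use the sum of two sinusoids with random phases. Consider an infinite version,
$$X(t)=b\sum_{j=1}^\infty j^{-\alpha-2}\cos(2\pi jt+U_j),\tag{5}$$
where the $U_j$ are independent and uniform on $[0,2\pi]$. Fix $b>0$ small enough that all paths lie in $\mathcal X_\alpha$.

**Theorem 3.** *In model (1), let $\alpha>0$ and $s\geqslant1$, and let $P$ be the distribution of (5). For all $n$ and all $D\geqslant2$, every predictor of the form (4) satisfies*
$$\sup_{g\in\mathcal G_s}R(\hat\theta;P,g)\geqslant c(\log D)^{-(2s+1)(\alpha+2)}.$$
*Conversely, for $n\geqslant2$ some time-blind linear smoother has risk at most $C(\log n)^{-2\alpha}$, uniformly over $g\in\mathcal G_s$ and distributions on $\mathcal X_\alpha$.*

Thus, even when the scores contain enough information for the optimal rate, these standard methods attain no polynomial rate in the worst case. The surfaces used in the proof are plane waves, as in the second simulation of Müller et al. (2013). We have not determined the exact power of the logarithm for linear smoothers, or at $\gamma=1/2$ in Theorem 1.

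## Appendix

### *Entropy bounds*

We use three standard facts.

(i) The unit ball of $\|\cdot\|_{(a)}$ on $[0,1]^d$ has entropy at most $C\varepsilon^{-d/a}$ in the supremum norm (Kolmogorov & Tikhomirov, 1961).

(ii) An ellipsoid with semi-axes at most $j^{-a}$ $(j=1,2,\ldots)$, where $a>1/2$, has entropy at most $C\varepsilon^{-1/a}$ (Wainwright, 2019, Ch. 5).

(iii) For a bounded subset $A$ of a Euclidean space with standard Gaussian vector $G$, the width $w(A)=E\sup_{v\in A}\langle G,v\rangle$ satisfies the inequalities of Sudakov and Dudley (Wainwright, 2019, Ch. 5),
$$c\varepsilon H(A,\varepsilon)^{1/2}\leqslant w(A)\leqslant C\int_0^\infty H(A,u)^{1/2}\,du.$$

Sums of sets below are Minkowski sums, under which $w$ is additive. The first lemma quantifies the gain from integrating over time.

**Lemma A1.** *Let $0<\kappa<2$. Suppose that each of $A_1,\ldots,A_N$ lies in a ball of radius $\delta$ and satisfies $H(A_j,\eta\delta)\leqslant KN\eta^{-\kappa}$ for $0<\eta\leqslant1$. Then, with $z=\delta/(\varepsilon N^{1/2})$ and $C$ depending only on $K$ and $\kappa$,*
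$$H\Big(N^{-1}\sum_jA_j,\varepsilon\Big)\leqslant CN^2\min(z^\kappa,z^2).$$

*Proof.* Partition each $A_j$ into at most $\exp(KN\eta^{-\kappa})$ pieces, each contained in a ball of radius $\eta\delta$. By Dudley's inequality, every piece has width at most $C\delta N^{1/2}\eta^{1-\kappa/2}$. The same bound holds for an average of $N$ pieces, one from each $A_j$. By Sudakov's inequality, such an average has $\varepsilon$-entropy at most $CN^2z^2\eta^{2-\kappa}$.

At most $\exp(KN^2\eta^{-\kappa})$ of these averages cover $N^{-1}\sum_jA_j$. If $z\geqslant1$, take $\eta=1/z$. If $z<1$, take $\eta=1$ and leave each $A_j$ undivided. □

We next decompose $\theta_g$ by scale. Let $\Phi$ be a smooth compactly supported kernel on $\mathbb R^2$ with integral one and vanishing moments of orders $1,\ldots,\ell(s)$. Put $g_0=0$ and $g_k=g*\{4^k\Phi(2^k\cdot)\}$ for $k\geqslant1$. For $g\in\mathcal G_s$ we have $\|g_k\|_{(s)}\leqslant C$, and $g_k\to g$ uniformly. Taylor expansion shows that, for every partial derivative $D^j$ of order $j\geqslant0$,
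$$\|D^j(g_{k+1}-g_k)\|_{(0)}\leqslant C_j2^{k(j-s)}.\tag{A1}$$

Let $\Pi_k$ be the orthogonal projection of $L^2[0,1]$ onto the functions that are polynomials of degree at most $\ell(\alpha)$ on each dyadic interval of length $2^{-k}$. It acts separately on these intervals, reproduces such polynomials and is uniformly bounded in the supremum norm. Hence
$$\|x-\Pi_kx\|_{(0)}\leqslant C2^{-k\alpha}\qquad(x\in\mathcal X_\alpha).\tag{A2}$$

For a dyadic interval $I$ of length $1/N=2^{-k}$, define
$$D_I(g,x)=N\int_I\big[g_{k+1}\{t,\Pi_{k+1}x(t)\}-g_k\{t,\Pi_kx(t)\}\big]\,dt.$$
Telescoping gives
$$\theta_g(x)=\sum_{k\geqslant0}2^{-k}\sum_{|I|=2^{-k}}D_I(g,x).\tag{A3}$$
Let $A_I$ be the set of vectors $\{D_I(g,x_i)\}_{i\leqslant m}$, where $g\in\mathcal G_s$ and $x_1,\ldots,x_m\in\mathcal X_\alpha$ have Gram matrix $\Gamma$.

**Lemma A2.** *Let $\kappa=2/(2\alpha+1)$. For $\delta=CN^{-\gamma}$ with $C$ large enough, $A_I$ lies in the ball of radius $\delta$ about zero, and $H(A_I,\eta\delta)\leqslant CN\eta^{-\kappa}$ for $0<\eta\leqslant1$.*

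*Proof. Step 1: cancellation.* Put $r=\min\{\alpha,s-1,\alpha(s-1)\}$. Since $\alpha+s-1\geqslant\min(s,\alpha s)$, we have $\alpha+r\geqslant\gamma$.

Let $\partial$ denote differentiation in the second argument. For $x\in\mathcal X_\alpha$, the function $u(t)=\partial g_k\{t,x(t)\}$ satisfies $\|u\|_{(r)}\leqslant C$. This follows by composing Hölder bounds if $r\leqslant1$, and by the chain rule otherwise. Thus there is a polynomial $T$ of degree at most $\ell(\alpha)$ with $|u-T|\leqslant CN^{-r}$ on $I$; when $r=0$ take $T=0$. By (A1), for $j\in\{k,k+1\}$, $t\in I$ and $|y-x(t)|\leqslant CN^{-\alpha}$,
$$|\partial g_j(t,y)-T(t)|\leqslant C\{N^{1-s}+N^{-\alpha\min(s-1,1)}+N^{-r}\}\leqslant CN^{-r}.\tag{A4}$$
Moreover,
$$\int_IT\,(\Pi_{k+1}f-\Pi_kf)\,dt=0\qquad(f\in L^2[0,1]).\tag{A5}$$

Replacing $g_{k+1}$ by $g_k$ in $D_I$ changes it by at most $CN^{-s}$. Apply the mean value theorem to what remains, and subtract $T$ from the derivative using (A5). Then (A2) and (A4) give
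$$|D_I(g,x)|\leqslant C(N^{-s}+N^{-r-\alpha})\leqslant CN^{-\gamma}.$$

Now let $x,x'\in\mathcal X_\alpha$ and $f=x-x'$. The segment $x_\lambda=x'+\lambda f$ $(0\leqslant\lambda\leqslant1)$ lies in $\mathcal X_\alpha$, and
$$\frac{d}{d\lambda}D_I(g,x_\lambda)=N\int_I\big\{\partial g_{k+1}(t,\Pi_{k+1}x_\lambda)\,\Pi_{k+1}f-\partial g_k(t,\Pi_kx_\lambda)\,\Pi_kf\big\}\,dt.$$
By (A5), we may subtract the polynomial $T$ associated with $x_\lambda$ from both derivatives. Then (A4) and the Cauchy–Schwarz inequality give
$$|D_I(g,x)-D_I(g,x')|\leqslant CN^{1/2-r}\sum_\phi|\langle x-x',\phi\rangle|.\tag{A6}$$
Here $\phi$ runs over an orthonormal basis for the functions in the range of $\Pi_{k+1}$ that vanish outside $I$. This basis has $2\ell(\alpha)+2$ elements.

*Step 2: the curves.* Let $\mu_1\geqslant\mu_2\geqslant\cdots$ be the eigenvalues of $\Gamma/m$. The nonzero ones are those of $m^{-1}\sum_i x_i\otimes x_i$. Therefore $\mu_1\leqslant1$ and, by (A2),
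$$\sum_{j>{\rm rank}(\Pi_l)}\mu_j\leqslant m^{-1}\sum_i\|x_i-\Pi_lx_i\|_{L^2}^2\leqslant C2^{-2l\alpha}\qquad(l\geqslant0).$$
Monotonicity gives $\mu_j\leqslant Cj^{-2\alpha-1}$.

For any curves with Gram matrix $\Gamma$ and any $\phi$ of unit $L^2$ norm, the vector $(\langle x_i,\phi\rangle)_{i\leqslant m}$ belongs to the ellipsoid $\{\Gamma^{1/2}v:\sum_i v_i^2\leqslant1\}$. This ellipsoid depends only on $\Gamma$, and its semi-axes in $|\cdot|_m$ are $\mu_j^{1/2}$. By (ii), its entropy at radius $\eta N^{-\alpha-1/2}$ is at most $CN\eta^{-\kappa}$. By (A6), specifying the vector to this accuracy for each basis element $\phi$ determines $\{D_I(g,x_i)\}_i$ to within $C\eta N^{-\alpha-r}\leqslant C\eta N^{-\gamma}$, for every fixed $g$.

*Step 3: the surface.* It remains to specify $g_k$ and $g_{k+1}$ on $I\times[-C,C]$ to uniform accuracy $2\eta N^{-s}$. It suffices to specify each $g_{l+1}-g_l$ $(l\leqslant k)$ to accuracy $\eta N^{-s}2^{l-k}$.

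The strip is covered by $C2^l$ squares of side $2^{-l}$. By (A1), the function $2^{ls}(g_{l+1}-g_l)$, rescaled from such a square to the unit square, is bounded in $\|\cdot\|_{(J)}$ for any fixed integer $J$. Take $J>\max\{2(s+1),2/\kappa\}$. By (i), the total entropy required is at most
$$C\sum_{l=0}^k2^l\{\eta^{-1}2^{(k-l)(s+1)}\}^{2/J}\leqslant CN\eta^{-2/J}\leqslant CN\eta^{-\kappa}.\tag{A7}$$

Steps 2 and 3 cover $A_I$ by $\exp(CN\eta^{-\kappa})$ sets of diameter at most $C\eta N^{-\gamma}$. □

*Proof of Proposition* 1. Choose $k_1$ with $2^{-k_1\gamma}\asymp\varepsilon$. By Lemma A2, the levels $k>k_1$ in (A3) contribute at most $C\varepsilon$. For any positive $\varepsilon_k$ with $\sum_{k\leqslant k_1}\varepsilon_k\leqslant C\varepsilon$, Lemmas A1 and A2 give
$$H\{\mathcal V(\Gamma),C\varepsilon\}\leqslant C\sum_{k=0}^{k_1}4^k\min(z_k^\kappa,z_k^2),\qquad z_k=2^{-k(\gamma+1/2)}/\varepsilon_k.\tag{A8}$$

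Suppose that $\gamma>1/2$. Since $\gamma\leqslant2\alpha$, we have $\kappa(\gamma+1/2)<2$. Choose $\nu>0$ with $\kappa(\gamma+1/2+\nu)<2$ and $2\nu<2\gamma-1$. Choose $k_0$ with $2^{-k_0(\gamma+1/2)}\asymp\varepsilon$, and set $\varepsilon_k=\varepsilon2^{-\nu|k-k_0|}$. Use $z_k^\kappa$ for $k\leqslant k_0$ and $z_k^2$ for $k>k_0$. The resulting terms decrease geometrically on both sides of $k_0$, so the sum is at most $C4^{k_0}\leqslant C\varepsilon^{-4/(2\gamma+1)}$.

If $\gamma<1/2$, set $\varepsilon_k=\varepsilon2^{-\nu(k_1-k)}$ with $0<2\nu<1-2\gamma$, and use $z_k^2$ throughout. The sum is at most $C2^{k_1(1-2\gamma)}\varepsilon^{-2}\leqslant C\varepsilon^{-1/\gamma}$.

If $\gamma=1/2$, the choice $\varepsilon_k=\varepsilon/(k_1+1)$ gives $C(k_1+1)^3\varepsilon^{-2}$. Rescaling $\varepsilon$ by a constant completes the proof. □

### *Upper bounds*

*Proof of the upper bounds in Theorem* 1. First, $\mathcal N$ can be selected measurably. Enumerate the finite sets of rational points in $[-1,1]^m$ and take the first with the required size and covering property. By the Arzelà–Ascoli theorem, $\Gamma\mapsto\mathcal V(\Gamma)$ has compact graph, so each covering condition is relatively open in $\Gamma$.

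Condition on the curves and the permutation. Write $\theta_i=\theta_g(X_i)$, and introduce the unobserved response $Y_m$. Let $Q$ be the uniform mixture of $N(v,\sigma^2I_m)$ over $v\in\mathcal N$. Some $v\in\mathcal N$ has $|v-\theta|_m\leqslant2\varepsilon$, so the Kullback–Leibler divergence satisfies
$${\rm KL}\{N(\theta,\sigma^2I_m),Q\}\leqslant H_\gamma(\varepsilon)+2m\varepsilon^2/\sigma^2.$$

Let $Q_k$ be the conditional distribution under $Q$ of $Y_{k+1}$ given $Y_1,\ldots,Y_k$. It has mean $\bar v_{k,k+1}$. By Hoeffding's lemma, its centred log moment generating function at $u$ is at most $(\sigma^2+1)u^2/2$. The variational formula for the divergence, applied to linear functions, gives
$$(\bar v_{k,k+1}-\theta_{k+1})^2\leqslant2(\sigma^2+1)\,{\rm KL}\{N(\theta_{k+1},\sigma^2),Q_k\}.$$
By the chain rule for the divergence,
$$\sum_{k=0}^nE(\bar v_{k,k+1}-\theta_{k+1})^2\leqslant C\{H_\gamma(\varepsilon)+m\varepsilon^2\}.$$

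Unconditionally, the random permutation makes the curves, the responses and the coordinates of $\mathcal N$ jointly exchangeable. Exchanging the indices $k+1$ and $m$ gives $E(\bar v_{k,m}-\theta_m)^2=E(\bar v_{k,k+1}-\theta_{k+1})^2$. By Jensen's inequality,
$$R(\hat\theta;P,g)\leqslant C\{\varepsilon^2+H_\gamma(\varepsilon)/n\}.$$
Balancing the two terms gives the stated rates. □

*Proof of the upper bound in Proposition* 2. Hold the curves fixed, and replace $D_I$ by $N\int_I(g_{k+1}-g_k)\{t,x(t)\}\,dt$. Then (A3) still holds. By (A1) and (A7), the conclusion of Lemma A2 holds with $s$ in place of $\gamma$ and $2/J$ in place of $\kappa$. Since $(2/J)(s+1/2)<2$, the argument following (A8) bounds the entropy by $C\varepsilon^{-4/(2s+1)}$. Apply (2) with $\mathcal N$ selected from the curves themselves. □

### *Lower bounds*

Applying the data processing inequality to the indicator of an event $\mathcal A$ gives Fano's inequality in the form $\mathbb P(\mathcal A)\log\{1/\mathbb Q(\mathcal A)\}\leqslant{\rm KL}(\mathbb P,\mathbb Q)+\log2$. In particular, for $L\geqslant3$,
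$$\mathbb Q(\mathcal A)\leqslant e^{-L},\quad{\rm KL}(\mathbb P,\mathbb Q)\leqslant L/4\quad\Longrightarrow\quad\mathbb P(\mathcal A)\leqslant1/2.\tag{A9}$$
The following consequence is standard.

**Lemma A3.** *Consider regression with $N(0,\sigma^2)$ errors and a fixed covariate distribution $\mu$. Suppose that functions $f_a$, indexed by $a\in\{-1,1\}^M$, satisfy in $L^2(\mu)$*
$$\|f_a\|^2\leqslant c_2\Delta^2,\qquad\|f_a-f_{a'}\|^2\geqslant c_1\Delta^2M^{-1}\sum_j(a_j-a_j')^2.$$
*If $M\geqslant24$ and $nc_2\Delta^2\leqslant\sigma^2M/16$, then every predictor has risk at least $c_1\Delta^2/8$ for some $a$.*

*Proof.* Under $\mathbb P$, draw $a$ uniformly and then draw the training sample. Under $\mathbb Q$, replace the responses by pure noise. The divergence is at most $M/32$. Any two sign vectors with $\|\hat f-f_a\|^2\leqslant c_1\Delta^2/4$ differ in at most $M/4$ places. By Hoeffding's inequality, this event has $\mathbb Q$-probability at most $e^{-M/8}$. Apply (A9). □

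Put $B={\rm diag}(I_N,-I_N)$, and let $\|\cdot\|_F$ denote the Frobenius norm.

**Lemma A4.** *There is an absolute constant $c_0>0$ such that the following holds for large $N$. Let $V$ be a $2N\times d$ matrix, $N\leqslant d\leqslant2N$, with all singular values in $[1/5,3]$. Let $O$ be uniform on $SO(2N)$. For every $d\times d$ matrix $A_0$,*
$${\rm pr}\big(\|V^{\rm T}O^{\rm T}BOV-A_0\|_F\leqslant c_0N^{1/2}\big)\leqslant\exp(-c_0N^2).$$

*Proof.* Call the norm $F(O)$. It is $18$-Lipschitz in the Frobenius metric. Concentration on the rotation group (Meckes, 2019, Theorem 5.17) therefore gives
$${\rm pr}(|F-EF|\geqslant u)\leqslant2\exp(-cNu^2),$$
and in particular ${\rm var}(F)\leqslant C/N$.

Some rotation conjugates $B$ to $-B$, so $E(O^{\rm T}BO)=0$ and $E(F^2)\geqslant E\|V^{\rm T}O^{\rm T}BOV\|_F^2$. By the singular value decomposition and rotation invariance, this is at least $5^{-4}$ times the expected squared norm of the leading $N\times N$ block of $O^{\rm T}BO$. The whole matrix has squared norm $2N$. By symmetry among the indices, the block carries on average a fraction at least $N(N-1)/\{2N(2N-1)\}\geqslant1/6$ of it.

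Hence $EF\geqslant cN^{1/2}$ for large $N$. Take $u=EF/2$. □

*Proof of the lower bound in Proposition* 2. Let $X(t)=\xi_0+\xi_1t$, where $\xi_0$ and $\xi_1$ are independent and uniform on $[-1/2,1/2]$ and $[-1/4,1/4]$. These curves belong to every $\mathcal X_\alpha$. Take a smooth nonzero $\varphi\geqslant0$ supported in $(0,1/7)$, put $h=1/(4N)$, and for real coefficients $a_{jk}$ define
$$G_a(t,x)=\sum_{j,k=0}^{N-1}a_{jk}\,\varphi(t/h-j)\,\varphi'(x/h-k).$$

Every line with $|\xi_1|\leqslant1/4$ that meets the support has $|\xi_0|\leqslant1/2$. The Fourier transform of $\theta_{G_a}(X)$ in $\xi_0$ is $\widehat G_a(-\xi_1\omega,\omega)$. Plancherel's identity and a change of variables give
$$E\{\theta_{G_a}(X)^2\}=\frac{h^3}{\pi}\iint_{|\tau|\leqslant|\omega|/4}|\omega|\,|\hat\varphi(\tau)\hat\varphi(\omega)|^2\Big|\sum_{j,k}a_{jk}e^{-i(j\tau+k\omega)}\Big|^2d\tau\,d\omega.$$
The weight multiplying the periodic factor decreases rapidly. It is bounded away from zero on the period square $[-\pi,\pi]\times[4\pi,6\pi]$, which lies in the region of integration. Parseval's identity thus yields $E\{\theta_{G_a}(X)^2\}\asymp h^3\sum a_{jk}^2$.

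For sign vectors $a$, the surfaces $ch^sG_a$ belong to $\mathcal G_s$. Lemma A3 applies with $M=N^2$, $\Delta^2=N^{-2s-1}$ and $N=\lceil Cn^{1/(2s+3)}\rceil$. □

*Proof of the lower bounds in Theorem* 1. Put $s'=\min(s,2)$ and $\gamma_1=\alpha s'$, so that $\gamma=\min(s,\gamma_1)$. Since $R_n^{\rm blind}\geqslant R_n$, Proposition 2 reduces the task to proving
$$R_n^{\rm blind}\geqslant cn^{-2\gamma_1/(2\gamma_1+1)},\qquad R_n^{\rm blind}\geqslant cn^{-(2\gamma_1+1)/(2\gamma_1+3)}.\tag{A10}$$

*Step 1: embedding a quadratic form.* Fix $K\geqslant2$ so large that $p_K={\rm pr}(|Z_1|\leqslant K)$ satisfies $2\log(1/p_K)\leqslant c_0/8$. Divide each of $[0,1/4]$ and $[3/4,1]$ into $N$ equal intervals. Let $\varphi_1,\ldots,\varphi_{2N}$ be copies of a fixed smooth bump, dilated to have supports inside these intervals and listed from left to right.

For $v\in[-2K,2K]^{2N}$, put $x_v=cN^{-\alpha}\sum_jv_j\varphi_j$. For small $c$, we have $x_v\in\mathcal X_\alpha$ and $|x_v|\leqslant N^{-\alpha}$. The inner product $\langle x_v,x_{v'}\rangle$ is a known multiple of $v^{\rm T}v'$.

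Let $\chi$ be smooth and compactly supported, with $\chi(u)=u^2$ for $|u|\leqslant1$. Put $b_N=N^{-\alpha}$ if $s<2$, and $b_N=1$ otherwise. With $\beta$ as in §5·1, the surface $g(t,x)=c\beta(t)b_N^{s'}\chi(x/b_N)$ belongs to $\mathcal G_s$ for small $c$, and
$$\theta_g(x_v)=\lambda_N\,v^{\rm T}Bv,\qquad\lambda_N\asymp N^{-\gamma_1-1}.$$

*Step 2: the first bound in (A10).* Let $N$ be a power of two, and let $u_1,\ldots,u_N\in\{-1,1\}^N$ be the columns of a Hadamard matrix. Given $a\in\{-1,1\}^N$, generate a curve by drawing an index $l$ uniformly and taking $X=x_v$, where $v=(u_l,0)$ if $a_l=1$ and $v=(0,u_l)$ otherwise.

The Gram matrix depends only on the sampled indices, while the regression value is $N\lambda_Na_l$. A time-blind predictor is therefore a predictor for the regression on $l$. Lemma A3 applies with $M=N$, $\Delta=N^{-\gamma_1}$ and $N$ a sufficiently large multiple of $n^{1/(2\gamma_1+1)}$, rounded up to a power of two.

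*Step 3: the second bound in (A10).* Draw a $2N\times N$ matrix $W$ with independent standard normal entries, each conditioned to lie in $[-K,K]$. Given $W$, generate each curve as
$$X=x_v,\qquad v=W(e_l+\zeta e_{l'}).$$
Here $e_1,\ldots,e_N$ are the coordinate vectors, $l$ and $l'$ are uniform indices, $\zeta$ is a uniform sign, and the three draws are independent. This defines a prior on distributions supported in $\mathcal X_\alpha$.

The Gram matrix is a function of $W^{\rm T}W$ and the sampled triples $(l,l',\zeta)$. With $A=W^{\rm T}BW$, the regression function is
$$f(l,l',\zeta)=\lambda_N(A_{ll}+A_{l'l'}+2\zeta A_{ll'}).$$
Write a time-blind prediction as a function $\hat f$ of the new triple, and put
$$\hat A_{ll'}=\{\hat f(l,l',1)-\hat f(l,l',-1)\}/(4\lambda_N).$$
Then $\hat A$ depends only on $W^{\rm T}W$, the training triples and the responses. The squared error, averaged over the new triple, is at least
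$$4\lambda_N^2N^{-2}\|\hat A-A\|_F^2.\tag{A11}$$

Let $\mathbb P$ be the joint distribution of $W$, the training triples and the responses. Under $\mathbb Q$, remove the conditioning on the entries of $W$ and replace the responses by pure noise. Set the predictor to zero wherever it is undefined. Under $\mathbb P$ and given a triple, the coordinates of $v$ are independent, identically distributed and bounded. Thus $E(v^{\rm T}Bv)^2\leqslant CN$, and
$${\rm KL}(\mathbb P,\mathbb Q)\leqslant2N^2\log(1/p_K)+Cn\lambda_N^2N\leqslant c_0N^2/4$$
for $N=\lceil Cn^{1/(2\gamma_1+3)}\rceil$ with $C$ large.

Let $\mathcal E$ be the event that all singular values of $N^{-1/2}W$ lie in $[1/5,3]$, and let
$$\mathcal A=\mathcal E\cap\{\|\hat A-A\|_F\leqslant c_0N^{3/2}\}.$$
Under $\mathbb Q$, replacing $W$ by $OW$ for an independent uniform rotation $O$ preserves the joint distribution, and leaves $\hat A$ and $\mathcal E$ unchanged. Lemma A4, applied conditionally with $V=N^{-1/2}W$ and $A_0=\hat A/N$, gives $\mathbb Q(\mathcal A)\leqslant\exp(-c_0N^2)$. By (A9), $\mathbb P(\mathcal A)\leqslant1/2$.

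For independent and identically distributed centred entries with standard deviation $\varsigma$ and finite fourth moment, the extreme singular values of $N^{-1/2}W$ converge to $\varsigma(2^{1/2}\pm1)$ (Bai & Yin, 1993). Under $\mathbb P$ we have $0.8\leqslant\varsigma\leqslant1$, so $\mathbb P(\mathcal E)\to1$. Hence $\|\hat A-A\|_F>c_0N^{3/2}$ with probability at least $1/3$ for large $n$. By (A11), the Bayes risk is at least $c\lambda_N^2N\asymp N^{-2\gamma_1-1}$, as required. □

### *Proofs for the examples*

*Proof of Theorem* 2. At a large level $k$, select $N\asymp2^k$ wavelets supported in $[0,1/4]$ and $N$ supported in $[3/4,1]$. Let $v\in\mathbb R^{2N}$ collect their standard normal coefficients, and let $X^\circ$ be the remainder of (3). Then $X^\circ$ is independent of $v$ and orthogonal to the selected wavelets. Multiplication by $\beta$ acts on these wavelets as $\pm1$, so
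$$\theta_g(X)=\theta_g(X^\circ)+\lambda v^{\rm T}Bv,\qquad\lambda=2^{-k(2\alpha+1)}.$$

Represent the coefficient vectors as $v_i=Oz_i$ $(i\leqslant m)$, where the $z_i$ are independent standard normal vectors and $O$ is an independent uniform rotation. The distribution of the sample is unchanged, and $\Gamma$ is a function of the pairs $(X_i^\circ,z_i)$.

Given the training data, regard $\hat\theta-\theta_g(X_m^\circ)$ as a function of $(X_m^\circ,z_m)$. Project it in $L^2$ onto the functions $\lambda z_m^{\rm T}Az_m$ with $A$ symmetric and of trace zero, and call the resulting matrix $\hat A$. If the function is not square-integrable, its error is infinite and we put $\hat A=0$. The conditional squared error is at least $2\lambda^2\|\hat A-O^{\rm T}BO\|_F^2$.

Let $\mathbb P$ be the distribution of $O$ and the training data. Under $\mathbb Q$, replace the responses by $\theta_g(X_i^\circ)+\sigma Z_i$. Then ${\rm KL}(\mathbb P,\mathbb Q)=2n\lambda^2N/\sigma^2$, which is at most $c_0N^2/4$ for a suitable $N\asymp n^{1/(4\alpha+3)}$. Under $\mathbb Q$, the matrix $\hat A$ is independent of $O$. Lemma A4 with $V=I_{2N}$ and (A9) now bound the risk below by $c\lambda^2N\asymp N^{-4\alpha-1}$. □

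*Proof of Theorem* 3. We use a dimension argument of the kind found in Barron (1993) and Kamath et al. (2020). For $\omega\geqslant1$ and integers $l$, put
$$F_l=\int_0^1\exp[i\{\omega X(t)-2\pi lt\}]\,dt.$$
The paths (5) are periodic and have uniformly bounded derivatives. By Parseval's identity, $\sum_l|F_l|^2=1$ and $\sum_ll^2|F_l|^2\leqslant C\omega^2$. Hence there is a nonrandom $l$ with $|l|\leqslant C\omega$ and $E|F_l|^2\geqslant c/\omega$. Write $F=F_l$. The real and imaginary parts of $c\omega^{-s}\exp\{i(\omega x-2\pi lt)\}$ are two surfaces in $\mathcal G_s$.

Regard $F$ as a function of the phases on the infinite torus. Its Fourier coefficients $\hat F(\nu)$ are indexed by finitely supported integer sequences. The expansion $e^{iy\cos u}=\sum_ki^kJ_k(y)e^{iku}$ in Bessel functions gives
$$|\hat F(\nu)|\leqslant\prod_j|J_{\nu_j}(b\omega j^{-\alpha-2})|\leqslant q^M,\qquad M=\lfloor(b\omega)^{1/(\alpha+2)}\rfloor,$$
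where $q=\sup\{|J_k(y)|:k\in\mathbb Z,\ y\geqslant1\}$. We have $q<1$. Indeed, $J_0^2+2\sum_{k\geqslant1}J_k^2=1$ handles $k\ne0$, while $|J_0|$ is continuous, is less than one on $[1,\infty)$ and tends to zero.

Given the training curves, consider the complex span of $h_1(\Gamma),\ldots,h_D(\Gamma)$ as functions of the new phases. Let $\mathcal L$ be the subspace of its square-integrable elements. Whatever the responses, the prediction either lies in $\mathcal L$ or has infinite conditional error. The risks for the two surfaces therefore sum to at least $c\omega^{-2s}E\{{\rm dist}^2(F,\mathcal L)\}$.

Adding a common sequence $w$ to the phases of all $m$ curves preserves both their distribution and $\Gamma$. Thus the expected squared distance is unchanged if $F$ is replaced by $F(\cdot+w)$. For any $f$ of unit norm, averaging over uniform $w$ gives
$$\int|\langle F(\cdot+w),f\rangle|^2\,dw=\sum_\nu|\hat F(\nu)|^2|\hat f(\nu)|^2\leqslant q^{2M}.$$
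Summing over an orthonormal basis of $\mathcal L$ yields
$$E\{{\rm dist}^2(F,\mathcal L)\}\geqslant c/\omega-Dq^{2M}.$$
Take $\omega=C(\log D)^{\alpha+2}$, with $C$ so large that the second term is at most half the first for all $D\geqslant2$. One of the two risks is then at least $c\omega^{-2s-1}$, which is the claimed lower bound.

For the converse, (i) shows that the $m$ curves can be partitioned into at most $G=\exp(C\varepsilon^{-1/\alpha})$ groups of $L^2$ diameter at most $\varepsilon$. Select such a partition from $\Gamma$ after a random permutation. Predict by the mean training response in the group of $X_m$, or by zero if the group contains no training curve, and average over the permutation. This is a time-blind linear smoother.

Since $\theta_g$ is Lipschitz in $L^2$, the leave-one-out mean squared errors in a group of size $k$ sum to at most $C(k\varepsilon^2+1)$. By exchangeability, the risk is at most $C(\varepsilon^2+G/m)$. Take $\varepsilon=C(\log n)^{-\alpha}$, with $C$ large enough that $G\leqslant n^{1/2}$. □
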